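\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\one{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{Optimal control of finite semi-Markov processes with affine age dependence: Cantor switching sets, undecidability and dense singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

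\begin{abstract}
\noindent We study how far the results of Bandini and Confortola on the finite horizon control of semi-Markov processes can be improved when the state and action spaces are finite and the data are polynomial. If the data depend neither on time nor on the age, Miller's theorem gives a piecewise constant optimal control. We construct a single problem with two actions, horizon $2$, a constant jump rate, transition probabilities affine in the age up to the horizon, and a terminal cost containing one real parameter; all other coefficients are rational. Any two disjoint open subsets of $(0,1)$ are, for some value of the parameter, exactly the sets of times at which each action is the only optimal one in a given state. Rational parameters give all effectively open pairs, and no rational problem gives more. Hence every optimal control may have to switch on a Cantor set of positive measure, and the optimality of an action is undecidable. We also prove that in the finite polynomial case the value function is differentiable outside countably many characteristic lines, and that in our example the exceptional lines are dense in an open region.
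\end{abstract}

\section{Introduction}

This paper is concerned with the regularity of optimal controls and value functions for semi-Markov processes with finitely many states and actions. We show that an affine dependence on the age is enough to destroy the finite structure that these objects have in the Markov case.

We work in the framework of Bandini and Confortola \cite{BC}. A semi-Markov process $X$ on a state space $K$ is specified by a jump rate $\lambda(x,a)$ and a jump measure $\bar q(x,a,dy)$, where the age $a$ is the time elapsed since the last jump. A controller chooses actions $u\in U$, which multiply the compensator of the jumps by a given factor $r$. The aim is to minimize the expectation of a running cost $l$ plus a terminal cost $g$ on $[0,T]$. By means of backward stochastic differential equations (BSDEs), it is proved in \cite{BC} that the value function $v(t,x,a)$ is the unique solution of a Hamilton-Jacobi-Bellman (HJB) equation, and that a predictable selection of minimizers of the Hamiltonian is an optimal control. In that equation $\partial_t+\partial_a$ is replaced by
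\[
Dv(t,x,a)=\lim_{h\downarrow0}\frac{v(t+h,x,a+h)-v(t,x,a)}{h},
\]
and $v$ is only required to be absolutely continuous along the characteristic lines $t-a=\text{const}$.

These conclusions concern measurable data, and one expects stronger ones for simple problems. Smoothness of the data is not the right assumption, since any closed set is the zero set of a smooth running cost. The natural class is that of finite $K$ and $U$ with polynomial data. When such data depend neither on $t$ nor on $a$, Miller \cite{Mi} proved that some optimal control law is piecewise constant in time, so that $v$ is of class $C^1$ and piecewise analytic. Rabe and Schewe \cite{RS} obtained finitely many switches for time-bounded reachability in Markov games. The same finiteness underlies the theorem of Majumdar, Salamati and Soudjani \cite{MSS} that time-bounded reachability for controlled Markov chains is decidable under Schanuel's conjecture. Age-dependent controls are studied on an infinite horizon in \cite{St}, \cite{GS}, where the questions are existence and optimality conditions. In the semi-Markov example solved explicitly in \cite{BC}, the optimal control is again constant between jumps.

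In Sections \ref{sec:prelim} and \ref{sec:volterra} we construct one problem with $K$ finite, $U=\{0,1\}$, $T=2$, $l=0$ and $\lambda$ constant. The factor $r$ depends neither on time nor on the age, and the terminal cost is $g_0(x)+\theta g_1(x)$ with $\theta\in[0,1]$. The only departure from a controlled Markov chain is that
\begin{equation}\label{intro:q}
\bar q(x,a,\{y\})=\bar q(x,0,\{y\})\,(1\pm\kappa a),\qquad 0\le a\le T,
\end{equation}
where the sign depends on $y$ and the rational number $\kappa>0$ may be fixed as small as we like. All coefficients except $\theta$ are rational. Read backwards in time, the HJB equation performs infinitely many steps of a computation on $(1,2]$, and writes the result on $[0,1]$.

In Section \ref{sec:control} we determine the optimal actions. Theorem \ref{thm:main} shows that there is a state with the following property. For any two disjoint open sets $O_0,O_1\subset(0,1)$ one can choose $\theta$ so that, in this state, action $i$ is the only optimal action at time $t$ if and only if $t\in O_i$. If the sets are effectively open, $\theta$ can be taken rational. Conversely, in every finite polynomial problem the corresponding sets are open, and they are effectively open when the data are rational. On the first half of the horizon we thus have a complete description of the possible two-action strategies. It follows that, with rational data, every optimal control may fail to be Riemann integrable, or to be computable, already before the first jump. It is also undecidable whether a given action is optimal at a given time, and whether two states have the same value.

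Several related phenomena are known in other models. Accumulating switches in deterministic control go back to Fuller \cite{Fu}. For single-input control-affine systems, Sussmann \cite{Su} proved regularity on a dense open set of times in the analytic case, and showed that this fails for $C^\infty$ data. Undecidability is known for reachability in probabilistic timed automata with three clocks and clock-dependent probabilities \cite{Sp}, and for time-bounded reachability in two-player stochastic timed games with five clocks \cite{ABKMT}. Our model has one player, a time bound, no guards, and one clock which is reset at every jump.

The construction borrows some ideas from analog computation (see the survey \cite{BoCa}). These are the simulation of machines by piecewise linear maps \cite{KCG}, the storage of an infinite word in a point of a Cantor set \cite{SS}, the iteration of a map by alternately sampling and holding \cite{Br}, and the execution of infinitely many steps in finite time \cite{AM}. The last one is achieved in \cite{AM} with discontinuous vector fields. Lipschitz Volterra equations with computationally hard solutions appear in \cite{Ka}, where the computation is built into the kernel. Our equation is globally Lipschitz and its kernel consists of finitely many fixed pieces, so the infinitely many time scales must be produced by the solution itself. This is the content of Theorem \ref{thm:sim}.

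In Section \ref{sec:hjb} we turn to the value function. For finite polynomial problems the regularity in \cite{BC} can be improved on the region $a\le t$, which is the one reached from age zero: $v$ and $Dv$ are Lipschitz, and $v$ is differentiable outside countably many characteristics. In our example the exceptional characteristics are dense in an open region, and on them neither $\partial_tv$ nor $\partial_av$ exists. So even for the data \eqref{intro:q} the operator $D$ cannot be replaced by $\partial_t+\partial_a$ in a piecewise classical sense.

\section{Notation, preliminaries and assumptions}\label{sec:prelim}

\subsection{Finite semi-Markov control problems}

Throughout the paper $K$ and $U$ are finite. The functions $\lambda(x,a)\ge0$, $r(t,x,a,y,u)\ge0$, $l(t,x,a,u)$ and $g(x,a)$ are bounded and measurable, and $\bar q(x,a,dy)$ is a transition probability with $\bar q(x,a,\{x\})=0$. We set
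\[
\rho(t,x,a,y,u)=r(t,x,a,y,u)\,\lambda(x,a)\,\bar q(x,a,\{y\}).
\]
An admissible control is a $U$-valued process, predictable for the natural filtration of the state and the age $(X_s,a_s)$. Under the associated probability $\P^{x,a}_{u,t}$ the process starts from $(x,a)$ and jumps to $y$ with intensity $\rho(t+s,X_{s-},a_{s-},y,u_s)$. The cost is
\[
J(t,x,a,u(\cdot))=\E^{x,a}_{u,t}\Big[\int_0^{T-t}l(t+s,X_s,a_s,u_s)\,ds+g(X_{T-t},a_{T-t})\Big],
\]
and the value function is its infimum over admissible controls. Given a function $v$, let
\[
H(t,x,a,u)=l(t,x,a,u)+\sum_{y\in K}\rho(t,x,a,y,u)\,[v(t,y,0)-v(t,x,a)].
\]
The HJB equation is
\begin{equation}\label{HJB}
v(t,x,a)=g(x,a+T-t)+\int_t^T\min_{u\in U}H(s,x,a+s-t,u)\,ds.
\end{equation}
We use the following special case of the results of \cite{BC} (Lemma 4.1, Theorem 4.7 and Corollary 4.9 in the arXiv version). Formula \eqref{fund} is the identity in the proof of Proposition 3.4 there, with the solution of the BSDE expressed through $v$.

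\begin{theorem}[\cite{BC}]
Equation \eqref{HJB} has a unique bounded measurable solution $v$, which is the value function. For every admissible control,
\begin{equation}\label{fund}
J(0,x,0,u(\cdot))-v(0,x,0)=\E^{x,0}_{u,0}\int_0^T\Big[H(s,X_s,a_s,u_s)-\min_{u'\in U}H(s,X_s,a_s,u')\Big]ds.
\end{equation}
\end{theorem}

We denote by $\Gamma(t,x,a)$ the set of minimizers of $H(t,x,a,\cdot)$, and call its elements the optimal actions. Let $T_1$ be the first jump time of the process started from $(x,0)$. On $\{T_1>T\}$ the trajectory is $s\mapsto(x,s)$, so on this event an admissible control reduces to a deterministic Borel function $\bar u:[0,T]\to U$. The controller follows $\bar u$ up to the first jump, and we call $\bar u$ the \emph{initial plan} of the control.

\begin{lemma}\label{lem:plan}
A Borel function $\bar u$ is the initial plan of a control which is optimal from $(x,0)$ at time $0$ if and only if $\bar u(s)\in\Gamma(s,x,s)$ for almost every $s$.
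\end{lemma}

\begin{proof}
The integrand in \eqref{fund} is nonnegative, and $\{T_1>T\}$ has positive probability because $\rho$ is bounded. This gives necessity. For sufficiency, follow $\bar u$ up to $T_1$, and afterwards take the first element of $\Gamma(s,X_{s-},a_{s-})$ in a fixed ordering of $U$. The right-hand side of \eqref{fund} is then zero.
\end{proof}

A process started at time $0$ with age $0$ remains in the triangle
\[
\Theta=\{(t,a):0\le a\le t\le T\}.
\]
At a point of $\Theta$, equation \eqref{HJB} involves only points of $\Theta$. By Gronwall's lemma its restriction to $\Theta$ has only one bounded measurable solution. Our positive results hold under the following assumption.

\begin{hypothesis}\label{hyp:poly}
For all $x,y,u$, the functions $\rho$ and $l$ coincide on $\Theta$ with polynomials in $(t,a)$, and $g(x,\cdot)$ coincides on $[0,T]$ with a polynomial.
\end{hypothesis}

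We say that the data are \emph{rational} if $T$ and the coefficients of these polynomials are rational. A subset of $\R$ is \emph{effectively open} if it is the union of a recursively enumerable family of open intervals with rational endpoints. An \emph{index} of the set is a program enumerating such a family.

From now on we fix a rational $\kappa\in(0,1/2)$. Our example satisfies the following much stronger assumption.

\begin{hypothesis}\label{hyp:affine}
\begin{itemize}
\item[(i)] $T=2$, $U=\{0,1\}$, $l=0$, and $\lambda$ is equal to a positive integer $\Lambda$.
\item[(ii)] $\bar q(x,a,\{y\})=\bar q(x,0,\{y\})\,(1+\sigma(y)\kappa\,(a\wedge2))$, with $\bar q(x,0,\{y\})\in\Q$ and $\sigma(y)\in\{-1,1\}$.
\item[(iii)] $r$ depends only on $(x,y,u)$ and takes values in $\Q\cap[1/2,3/2]$.
\item[(iv)] $g(x,a)=g_0(x)+\theta g_1(x)$, where $g_0,g_1:K\to\{-1,0\}$. The parameter $\theta\in[0,1]$ appears in no other datum.
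\end{itemize}
\end{hypothesis}

\subsection{Volterra systems associated to a control problem}

We write $\xi^+=\max(\xi,0)$.

\begin{definition}
An \emph{elementary system} on $[t_0,t_1]$ is an equation for $f:[t_0,t_1]\to\R^k$ of the form
\begin{equation}\label{elem}
f(t)=c+\theta c'+\sum_{i=1}^N\nu_i\int_t^{t_1}\big((s-t)\,e_i\cdot f(s)+d_i\cdot f(s)\big)^+ds,
\end{equation}
where $c,c',\nu_i,d_i,e_i\in\Q^k$ and $\theta\in[0,1]$ is a parameter.
\end{definition}

The integrands are continuous and uniformly Lipschitz in $f$, so Picard iteration gives a unique continuous solution. The form \eqref{elem} is preserved by translations of time. To the solution we associate the functions
\begin{equation}\label{wi}
w_i(t,a)=\int_t^{t_1}\big((a+s-t)\,e_i\cdot f(s)+d_i\cdot f(s)\big)^+ds,\qquad i=1,\dots,N,
\end{equation}
and we set $w_0=0$, $d_0=e_0=0$. The coefficients in \eqref{elem} have arbitrary signs, whereas jump rates are nonnegative. Nevertheless every elementary system is contained in an HJB equation.

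\begin{proposition}\label{prop:embed}
For every elementary system on $[0,2]$ there are a problem satisfying Hypothesis \ref{hyp:affine} and states $x_0,\dots,x_N$ with the following property. For every $\theta\in[0,1]$ there is $\bar w\in C^1([0,2])$ such that, for $(t,a)\in\Theta$ and $0\le i\le N$,
\begin{align}
v(t,x_i,a)&=e^{-\Lambda(2-t)}\big(\bar w(t)-w_i(t,a)\big),\label{emb1}\\
H(t,x_i,a,0)-H(t,x_i,a,1)&=e^{-\Lambda(2-t)}\,(ae_i+d_i)\cdot f(t),\label{emb2}\\
Dv(t,x_0,a)&=\frac{\Lambda e^{-\Lambda(2-t)}}{N+3}\Big(1+\theta+\sum_{j=1}^Nw_j(t,0)\Big)\qquad(t<2).\label{emb3}
\end{align}
\end{proposition}

\begin{proof}
Let $I=\{0,\dots,N+2\}$. Put $w_{N+1}=1$, $w_{N+2}=\theta$, and $d_i=e_i=0$ for these two indices. By \eqref{elem}, $f$ is a linear combination of the functions $w_j(\cdot,0)$ with rational coefficients independent of $\theta$. Hence there are rational matrices $P,Q$, independent of $\theta$, such that
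\[
(ae_i+d_i)\cdot f(t)=\sum_{j\in I}(P_{ij}+aQ_{ij})\,w_j(t,0),\qquad i\in I.
\]
Since $w_0=0$, we can choose the columns of index $0$ so that all rows of $P$ and $Q$ have sum zero.

Let $K=I\times\{-1,1\}\times\{-1,1\}$. For $x=(i,\sigma,\pi)$ and $y=(j,\sigma',\pi')$ define
\[
\bar q(x,a,\{y\})=\one_{\{\pi'\ne\pi\}}\frac{1+\sigma'\kappa\,(a\wedge2)}{2(N+3)},\qquad
r(x,y,u)=1+u\,\frac{N+3}{\Lambda}\Big(P_{ij}+\frac{\sigma'}{\kappa}Q_{ij}\Big),
\]
and $g(x)=-w_i(2,0)$. The coordinate $\pi$ only ensures that each jump changes the state. Hypothesis \ref{hyp:affine} holds if the integer $\Lambda$ is large enough. For $a\le2$, the rate from $x$ to the set of states with first coordinate $j$ is
\[
\frac{\Lambda}{N+3}+u\,(P_{ij}+aQ_{ij}),
\]
so the total rate is $\Lambda$ for both actions.

Let $\bar w$ solve the linear equation
\begin{equation}\label{wbar}
-\bar w'(t)=\frac{\Lambda}{N+3}\sum_{j\in I}\big(\bar w(t)-w_j(t,0)\big),\qquad\bar w(2)=0.
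\end{equation}
For every state $x$ with first coordinate $i\in I$, define $v(t,x,a)$ on $\Theta$ by the right-hand side of \eqref{emb1}. Then $v(2,x,a)=g(x)$, the function $v$ is $C^1$ along characteristics, and
\begin{align*}
H(t,x,a,u)&=-\Lambda v(t,x,a)-e^{-\Lambda(2-t)}\big[\bar w'(t)+u\,(ae_i+d_i)\cdot f(t)\big],\\
Dv(t,x,a)&=\Lambda v(t,x,a)+e^{-\Lambda(2-t)}\big[\bar w'(t)+((ae_i+d_i)\cdot f(t))^+\big].
\end{align*}
Thus $Dv+\min_uH=0$, and by uniqueness $v$ is the value function on $\Theta$. Taking $x_i=(i,1,1)$, the last two formulae and \eqref{wbar} give \eqref{emb2} and \eqref{emb3}.
\end{proof}

\section{Volterra systems and switched linear recursions}\label{sec:volterra}

\subsection{Formulation of the system}

In this section vectors of $\R^{d+1}$ have coordinates numbered from $0$ to $d$, and $|\cdot|$ is the maximum norm. A \emph{switched recursion} is given by two rational square matrices $A_+,A_-$ and by vectors $z',z'',\zeta,m,b^0,b^1\in\Q^{d+1}$. Its orbit is
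\[
z^{(0)}=z'+\theta z'',\qquad z^{(n+1)}=A_{\sigma_n}z^{(n)},\qquad\sigma_n=\operatorname{sign}(\zeta\cdot z^{(n)}),
\]
and its outputs are the numbers $m_n=m\cdot z^{(n)}$ and $b^i_n=b^i\cdot z^{(n)}$, $i=0,1$. They will be, up to small errors, the left endpoint and the length of an interval assigned to action $i$. We consider values of $\theta$ for which the following holds.

\begin{hypothesis}\label{hyp:rec}
For every $n\ge0$ we have $z^{(n)}_0=1$, $|\zeta\cdot z^{(n)}|\ge1$ and $b^0_n,b^1_n\ge0$.
\end{hypothesis}

We will need the functions
\begin{align*}
B(\xi;\alpha,\beta)&=\xi^+-(\xi-\alpha)^+-(\xi-\beta)^++(\xi-\alpha-\beta)^+,\\
C(\xi;\alpha,\beta)&=B(\xi-\beta;\alpha,\beta)-B(\xi;\alpha,\beta),\qquad
G(\xi;\alpha,\beta)=\int_\xi^\infty C(\eta;\alpha,\beta)\,d\eta.
\end{align*}
They vanish identically if $\alpha\beta=0$. When $\alpha$ is a vector they are applied coordinatewise.

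\begin{lemma}\label{lem:B}
Let $\alpha\in\R$ and $\beta\ge0$, and regard $B,C,G$ as functions of $\xi$.
\begin{itemize}
\item[(i)] $B$ vanishes outside $(-|\alpha|,\beta+|\alpha|)$, $|B|\le\min(|\alpha|,\beta)$, and $\int_\R B=\alpha\beta$. If $\alpha,\beta>0$, then $B$ is positive on $(0,\alpha+\beta)$ and zero elsewhere.
\item[(ii)] $C$ vanishes outside $(-|\alpha|,2\beta+|\alpha|)$, $\int_\R C=0$, and $C=\alpha$ for $\beta+|\alpha|\le\xi\le2\beta-|\alpha|$.
\item[(iii)] Let $\alpha\ge0$. Then $C$ and $G$ vanish outside $[0,\alpha+2\beta]$, $|C|\le\alpha$, $G\ge0$ and $\int_\R G=\alpha\beta^2$. Moreover $G=\alpha\,(2\beta+\alpha/2-\xi)$ for $\beta+\alpha\le\xi\le2\beta-\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
With an oriented integral, $B(\xi)=\int_0^\alpha\one_{\{0<\xi-\eta\le\beta\}}\,d\eta$. This gives (i) and shows that $B=\alpha$ for $|\alpha|\le\xi\le\beta-|\alpha|$, whence (ii). If $\alpha\ge0$, then $0\le B\le\alpha$ and $G(\xi)=\int_{\xi-\beta}^\xi B$, which gives the first assertions of (iii). For $\beta+\alpha\le\xi\le2\beta-\alpha$ we have $G(\xi)=\int_{\xi-\beta}^\infty B=\int_0^\alpha(\eta+2\beta-\xi)\,d\eta$.
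\end{proof}

Fix an integer $M\ge1$ which bounds $|z'|+|z''|$ and the operator norms of $A_\pm$. Set
\[
h_n=\tfrac12\,8^{-n},\qquad\varepsilon_n=\frac{2^{-n}}{2100M},\qquad\delta_n=0.04-0.02\cdot2^{-n},
\]
so that $\delta_{n+1}=\delta_n+21M\varepsilon_n$, and let
\[
p^{(0)}(t)=\frac{\varepsilon_0}{M}\,(1-t)\,B(t-0.49;0.01,0.01)\,z^{(0)}.
\]
We consider on $[-1,1]$ the following system, where $p$ and $y$ take values in $\R^{d+1}$ and the other unknowns are real:
\begin{align}
p(t)&=p^{(0)}(t)+\sum_\pm\int_t^1B\big(t-s/5;\,A_\pm y(s),\,\chi_\pm(s)\big)\,ds,\label{s:p}\\
y(t)&=\int_t^1C\big(t-s/4;\,p(s),\,s/4\big)\,ds,\label{s:y}\\
\gamma(t)&=\int_t^1C\big(t-5s/8;\,p_0(s),\,p_0(s)\big)\,ds,\label{s:gamma}\\
\chi_\pm(t)&=\int_t^1\big[(\gamma(s)\pm\zeta\cdot y(s))^+-(\pm\zeta\cdot y(s))^+\big]\,ds,\label{s:chi}\\
R(t)&=\int_t^1y_0(s)\,ds.\label{s:R}
\end{align}
Writing $\Xi(t,s)=(t-s)\,y_0(s)-R(s)-m\cdot y(s)$, we add the output equations
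\begin{align}
\phi_i(t)&=\int_t^1B\big(\Xi(t,s);\,b^i\cdot y(s),\,\chi_+(s)+\chi_-(s)\big)\,ds,\qquad i=0,1,\label{s:phi}\\
\psi(t)&=\int_t^1\Xi(t,s)^+\,ds.\label{s:psi}
\end{align}

Equations \eqref{s:p}--\eqref{s:psi} form an elementary system once the functions $1,\theta,t,\theta t$ are added to the unknowns. Indeed $t=1-\int_t^11^+ds$ and $\theta t=\theta-\int_t^1\theta^+ds$. Inside an integrand we write $t=s-(s-t)\cdot1$ and $\theta t=\theta s-(s-t)\theta$. The functions $B$, $C$ and $\xi=\xi^+-(-\xi)^+$ are combinations of positive parts of linear forms in their arguments. Finally, since $B$ is positively homogeneous,
\[
p^{(0)}(t)=\frac{\varepsilon_0}{M}\int_t^1\big[B(t-0.49;0.01,0.01)\,z'+B(\theta t-0.49\,\theta;0.01\,\theta,0.01\,\theta)\,z''\big]\,ds.
\]

\begin{remark}
The vector $z^{(n)}$ will be stored, up to a positive factor, as the integral of a narrow pulse of $p$ near $t=h_n$. Equation \eqref{s:y} converts this integral into the height of a plateau of $y$. Equations \eqref{s:gamma} and \eqref{s:chi} place a nonnegative pulse under the plateau, in $\chi_+$ or in $\chi_-$ according to $\sigma_n$. Equation \eqref{s:p} multiplies the plateau by this pulse and sends the result near $h_{n+1}$. The shapes of the pulses become complicated, but their integrals follow the recursion exactly, because $\int B=\alpha\beta$.
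\end{remark}

\subsection{Solution of the system}

\begin{theorem}\label{thm:sim}
Suppose that Hypothesis \ref{hyp:rec} holds. Then the solution of \eqref{s:p}--\eqref{s:psi} has the following properties, for $i=0,1$.
\begin{itemize}
\item[(i)] $\phi_i\ge0$ on $[-1,1]$. If $\phi_i(t)>0$, then $m_n<t<m_n+b^i_n+h_n$ for some $n$ with $b^i_n>0$.
\item[(ii)] If $t\in[-1,0]$ and $m_n+h_n\le t\le m_n+b^i_n$ for some $n$, then $\phi_i(t)>0$.
\item[(iii)] $\Xi(\cdot,s)=0$ for $s\le0$, and $\psi$ is convex on $[-1,0]$. There are numbers $\tau_n\in(0,h_n)$ such that $\psi$ is not differentiable at any of the points $m_n+\tau_n$ which lie in $(-1,0)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction of the pulses.} We define by induction continuous functions $p^{(n)}$ on $\R$ and numbers $\mu_n>0$ such that
\begin{equation}\label{ind}
\begin{gathered}
\supp p^{(n)}\subset[(1-\delta_n)h_n,(1+\delta_n)h_n],\qquad|p^{(n)}|\le\varepsilon_nh_n,\\
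p^{(n)}_0\ge0,\qquad\int_\R p^{(n)}=\mu_nz^{(n)}.
\end{gathered}
\end{equation}
These properties hold for $p^{(0)}$, whose support is $[0.49,0.51]$. Assume them for some $n$. Since $z^{(n)}_0=1$, they imply
\begin{equation}\label{mass}
\mu_n\le\mu_n|z^{(n)}|\le\varepsilon_nh_n.
\end{equation}
Let $I_n=[0.55\,h_n,0.7\,h_n]$, and define
\begin{align*}
y^{(n)}(t)&=\int_\R C\big(t-s/4;p^{(n)}(s),s/4\big)\,ds,&R^{(n)}(t)&=\int_t^\infty y^{(n)}_0(s)\,ds,\\
\gamma^{(n)}(t)&=\int_\R C\big(t-5s/8;p^{(n)}_0(s),p^{(n)}_0(s)\big)\,ds,&\chi^{(n)}(t)&=\int_t^\infty\gamma^{(n)}(s)\,ds.
\end{align*}

In the two integrals on the left only $s\in[0.96\,h_n,1.04\,h_n]$ contributes, and $|p^{(n)}(s)|\le0.01\,h_n$. By Lemma \ref{lem:B}(ii), the integrand of $y^{(n)}$ vanishes unless
\[
s/4-|p^{(n)}(s)|\le t\le3s/4+|p^{(n)}(s)|,
\]
and it equals $p^{(n)}(s)$ when $s/2+|p^{(n)}(s)|\le t\le3s/4-|p^{(n)}(s)|$. The first range is contained in $[0.2\,h_n,0.8\,h_n]$, and the second contains $I_n$. Since $\int_\R y^{(n)}=0$, both $y^{(n)}$ and $R^{(n)}$ are supported in $[0.2\,h_n,0.8\,h_n]$. Using also Fubini's theorem and the last formula of Lemma \ref{lem:B}(iii), we get
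\begin{equation}\label{plateau}
y^{(n)}(t)=\mu_nz^{(n)},\qquad R^{(n)}(t)=\mu_n(\tau_n-t),\qquad t\in I_n,
\end{equation}
where
\[
\tau_n=\frac1{\mu_n}\int_\R p^{(n)}_0(s)\Big(\frac{3s}4+\frac{p^{(n)}_0(s)}2\Big)ds\in(0,0.8\,h_n).
\]

By Lemma \ref{lem:B}(iii), every point $s$ in the support of $\gamma^{(n)}$ or of $\chi^{(n)}$ satisfies
\begin{equation}\label{suppchi}
\big|s-\tfrac58h_n\big|\le\big(\tfrac58\delta_n+3\varepsilon_n\big)h_n,
\end{equation}
and hence belongs to $I_n$. The same lemma gives
\begin{equation}\label{clock}
|\gamma^{(n)}|\le\mu_n,\qquad0\le\chi^{(n)}\le0.15\,h_n\mu_n,\qquad\int_\R\chi^{(n)}=\int_\R\big(p^{(n)}_0\big)^3>0.
\end{equation}

We now set
\[
p^{(n+1)}(t)=\int_\R B\big(t-s/5;\,\mu_nz^{(n+1)},\,\chi^{(n)}(s)\big)\,ds,\qquad\mu_{n+1}=\mu_n\int_\R\chi^{(n)}.
\]
By Lemma \ref{lem:B}(i) we have $p^{(n+1)}_0\ge0$, $\int_\R p^{(n+1)}=\mu_{n+1}z^{(n+1)}$, and
\[
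|p^{(n+1)}|\le\int_\R\chi^{(n)}\le(\varepsilon_nh_n)^3\le\varepsilon_nh_n/16=\varepsilon_{n+1}h_{n+1}.
\]
If the integrand of $p^{(n+1)}$ is not zero at $(t,s)$, then \eqref{mass}, \eqref{suppchi} and \eqref{clock} yield
\begin{align*}
|t-s/5|&\le\mu_n|z^{(n+1)}|+\chi^{(n)}(s)\le2M\varepsilon_nh_n=16M\varepsilon_nh_{n+1},\\
|s/5-h_{n+1}|&\le(\delta_n+5\varepsilon_n)h_{n+1}.
\end{align*}
Thus $|t-h_{n+1}|\le\delta_{n+1}h_{n+1}$, and \eqref{ind} holds for $n+1$.

\medskip
\emph{Identification of the solution.} All the functions of index $n$ are supported in $[0.2\,h_n,1.04\,h_n]$, and they tend to zero uniformly as $n\to\infty$. These intervals are pairwise disjoint subsets of $(0,1)$. Therefore
\[
p=\sum_np^{(n)},\quad y=\sum_ny^{(n)},\quad\gamma=\sum_n\gamma^{(n)},\quad R=\sum_nR^{(n)},\quad\chi_\pm=\sum_{n:\,\sigma_n=\pm}\chi^{(n)}
\]
are continuous on $[-1,1]$ and vanish on $[-1,0]$. We check that they solve \eqref{s:p}--\eqref{s:R}.

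Equation \eqref{s:R} is immediate. The integrands in \eqref{s:y} and \eqref{s:gamma} vanish unless $s\in\supp p^{(n)}$ and $t\le0.8\,h_n$ for some $n$. In that case $t<s$, so the lower limit of integration plays no role, and the two equations follow from the definitions.

The integrand in \eqref{s:chi} vanishes where $\gamma=0$. On $\supp\gamma^{(n)}\subset I_n$, Hypothesis \ref{hyp:rec}, \eqref{plateau} and \eqref{clock} give $|\zeta\cdot y|\ge\mu_n\ge|\gamma|$. The integrand is therefore $\gamma^{(n)}$ for the sign $\sigma_n$, and zero for the other sign. This proves \eqref{s:chi}.

In \eqref{s:p} only the points $s\in\supp\chi^{(n)}\subset I_n$ contribute, and only with the sign $\sigma_n$. There $A_{\sigma_n}y(s)=\mu_nz^{(n+1)}$, and the integrand vanishes unless $t\le1.04\,h_{n+1}<s$. The contribution is thus $p^{(n+1)}(t)$, and \eqref{s:p} holds. By uniqueness we have found the solution.

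\medskip
\emph{The outputs.} By \eqref{plateau},
\begin{equation}\label{Xi}
\Xi(t,s)=\mu_n(t-m_n-\tau_n),\qquad s\in I_n.
\end{equation}
Consequently
\[
\phi_i(t)=\sum_n\int_{I_n\cap[t,1]}B\big(\mu_n(t-m_n-\tau_n);\,\mu_nb^i_n,\,\chi^{(n)}(s)\big)\,ds.
\]
By Lemma \ref{lem:B}(i) all terms are nonnegative, and the $n$-th one can be positive only if
\[
b^i_n>0\qquad\text{and}\qquad0<t-m_n-\tau_n<b^i_n+\mu_n^{-1}\max\chi^{(n)}.
\]
For $t\le0$ these conditions are also sufficient. Since $0<\tau_n<0.8\,h_n$ and $\mu_n^{-1}\max\chi^{(n)}\le0.15\,h_n$, we obtain (i) and (ii).

Finally, $\Xi(\cdot,s)=0$ for $s\le0$ because $y$ and $R$ vanish there. For $t\le0$ we thus have $\psi(t)=\int_0^1\Xi(t,s)^+ds$, an integral of convex functions of $t$. By \eqref{Xi}, for each $n$ it is the sum of $0.15\,h_n\mu_n(t-m_n-\tau_n)^+$ and a convex function. This proves (iii).
\end{proof}

\subsection{Choice of the recursion}

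To a sequence $\omega=(\omega_j)_{j\ge1}$ of zeros and ones we associate the point $\theta(\omega)=2\sum_{j\ge1}\omega_j3^{-j}$ of the ternary Cantor set. The next lemma is a variant of standard simulations, see \cite{KCG}, \cite{SS}.

\begin{lemma}\label{lem:prog}
Let $F$ be a recursive function which maps each nonempty finite binary word to a triple of dyadic rationals, the last two nonnegative. There is a switched recursion such that, for every $\omega$ and $\theta=\theta(\omega)$, Hypothesis \ref{hyp:rec} holds and there are integers $1\le n_1<n_2<\cdots$ with
\[
(m_{n_j},b^0_{n_j},b^1_{n_j})=F(\omega_1\dots\omega_j),\qquad j\ge1,
\]
while $b^0_n=b^1_n=0$ for all other $n$.
\end{lemma}

\begin{proof}
Consider a program with finitely many lines and a vector $\xi\in\R^k$ of registers. Each line carries a rational affine function of $\xi$, its test. For each sign of the test, it specifies a rational affine update of $\xi$ and the next line. One line is said to print three given registers.

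We represent a configuration by a vector $z$ made of the coordinate $z_0=1$ and of one block of length $k+1$ for each line. The block of the current line is $(1,\xi)$, and the other blocks are zero. An affine function of $\xi$ which depends on the current line is then a linear function of $z$. Hence the current test is $\zeta\cdot z$, and the next configuration is $A_+z$ or $A_-z$ according to its sign, with $\zeta$ and $A_\pm$ rational and fixed. In the same way we choose $m,b^0,b^1$ so that the outputs are the three printed registers on the printing line, and zero on the other lines. It remains to write a program whose tests always have absolute value at least $1$.

Unconditional instructions use the constant test $1$. A register holding a nonnegative integer $\eta$ is compared with zero by the test $2\eta-1$. So we can run any counter machine, and therefore compute any recursive function of nonnegative integers as a subroutine which preserves its argument \cite[Chapter 11]{Min}. A register holding $\eta=\theta(\omega_j\omega_{j+1}\dots)$ is read by the test $6\eta-3$, which is at most $-1$ if $\omega_j=0$ and at least $1$ if $\omega_j=1$. The update $\eta\mapsto3\eta-2\omega_j$ then removes that digit.

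The program starts with $\theta$ in one register, $c=1$ in a second one, and zero in the others. In round $j$ it reads $\omega_j$ and replaces $c$ by $2c+\omega_j$, so that $c$ encodes $\omega_1\dots\omega_j$. From $c$ it computes nonnegative integers $k_0,\dots,k_4$ with $F(\omega_1\dots\omega_j)=2^{-k_0}(k_1-k_2,k_3,k_4)$. It copies $(k_1-k_2,k_3,k_4)$ into the printed registers, halves them $k_0$ times, and passes once through the printing line. It then clears all registers but the first two, and begins the next round.
\end{proof}

\begin{proposition}\label{prop:univ}
There is an elementary system on $[0,2]$, with $\phi_0,\phi_1,\psi$ among its unknowns, such that for any open sets $O_0,O_1\subset(0,1)$ the following holds for some $\theta\in[0,1]$.
\begin{itemize}
\item[(i)] $\phi_i\ge0$ and $\{t\in[0,2]:\phi_i(t)>0\}=O_i$ for $i=0,1$.
\item[(ii)] $\psi$ is convex on $[0,1]$ and is not differentiable on a dense subset of $(0,1)$. In the notation \eqref{wi}, $w_1(t,a)=\psi(t-a)$ for $0\le a\le t\le1$.
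\item[(iii)] $e_2=0$ and $d_2\cdot f=\phi_1-\phi_0$.
\end{itemize}
If $O_0$ and $O_1$ are effectively open, then $\theta$ can be taken rational and computed from their indices.
\end{proposition}

\begin{proof}
Fix a recursive list $(i_k,\alpha_k,\beta_k)_{k\ge1}$ of all triples with $i_k\in\{0,1\}$ and dyadic $0\le\alpha_k<\beta_k\le1$. Fix also a recursive sequence $k(j)$ taking each positive integer value infinitely often, and a standard numbering, starting from $1$, of the programs which enumerate sets of positive integers.

We define finite sets $E_j$, which depend only on $\omega_1\dots\omega_j$. If $\omega_1=0$, let $E_j=\{1\le k<j:\omega_{k+1}=1\}$. If the word begins with $e\ge1$ ones followed by a zero, let $E_j$ be the set enumerated by program $e$ in $j$ steps. Otherwise let $E_j=\emptyset$. These sets increase with $j$. Their union $E(\omega)$ can be any set of positive integers. The set enumerated by program $e$ is obtained with $\theta(\omega)=1-3^{-e}$.

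With $k=k(j)$, let $F(\omega_1\dots\omega_j)$ have first component $\alpha_k-1$. Let the component corresponding to $b^i$ be $(\beta_k-\alpha_k-2^{-j})^+$ if $k\in E_j$ and $i=i_k$, and zero otherwise. We apply Lemma \ref{lem:prog}, form the system \eqref{s:p}--\eqref{s:psi}, and translate it to $[0,2]$. We number its terms so that the first is the integral in \eqref{s:psi}. As second term we insert the integral of $(\phi_1-\phi_0)^+$ with coefficient $\nu_2=0$. This leaves the solution unchanged and gives (iii).

Since $n_j\ge j$, we have $h_{n_j}\le2^{-j}$. By Theorem \ref{thm:sim}(i), the set $\{\phi_i>0\}$ is contained in
\begin{equation}\label{union}
\bigcup_{k\in E(\omega),\ i_k=i}(\alpha_k,\beta_k).
\end{equation}
If $k$ occurs in this union, Theorem \ref{thm:sim}(ii) shows that $\phi_i>0$ on $[\alpha_k+2^{-j},\beta_k-2^{-j}]$ for arbitrarily large $j$. So $\{\phi_i>0\}$ equals \eqref{union}. To get (i) we choose $E(\omega)=\{k:(\alpha_k,\beta_k)\subset O_{i_k}\}$. For effectively open sets we take instead the set of $k$ such that $(\alpha_k,\beta_k)$ lies in one of the intervals enumerated for $O_{i_k}$. A program enumerating this set can be computed from the two indices.

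By Theorem \ref{thm:sim}(iii), $\psi$ is convex on $[0,1]$ and is not differentiable at the points $\alpha_{k(j)}+\tau_{n_j}$ which lie in $(0,1)$. These accumulate at every $\alpha_k$, so they are dense. Lastly, the integrand defining $w_1$ vanishes for $s\le1$. For $t\le1$ the function $w_1(t,a)$ thus depends only on $t-a$, and it equals $w_1(t-a,0)=\psi(t-a)$.
\end{proof}

\section{Optimal control}\label{sec:control}

\subsection{Necessary conditions on the optimal actions}

For $x\in K$ and $u\in U$ let
\[
O_u(x)=\{t\in(0,T):\Gamma(t,x,t)=\{u\}\}.
\]
These are the times at which action $u$ is forced during a first sojourn in $x$.

\begin{proposition}\label{prop:nec}
Under Hypothesis \ref{hyp:poly}, $v(\cdot,x,\cdot)$ is continuous on $\Theta$, and the sets $O_u(x)$, $u\in U$, are open and pairwise disjoint. They are effectively open if the data are rational. Moreover, some optimal control from $(x,0)$ has an initial plan which is locally constant on a dense open subset of $[0,T]$.
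\end{proposition}

\begin{proof}
The Picard iterates $v_k$ of \eqref{HJB}, started from zero, are continuous on $\Theta$. They satisfy $|v-v_k|\le c\sum_{j\ge k}(cT)^j/j!$ there, for a constant $c$ determined by bounds on the data. So $v$ is continuous. We may assume that $U$ has at least two elements. Then $O_u(x)$ is the subset of $(0,T)$ on which the continuous function
\[
\Delta(t)=\min_{u'\ne u}H(t,x,t,u')-H(t,x,t,u)
\]
is positive, and hence it is open. Disjointness is clear.

For rational data, $v_k$ is obtained from rational polynomials by finitely many sums, products, minima and integrations. One can therefore compute a Lipschitz constant for $v_k$, and its values at rational points to any precision. Together with the error bound, this allows us to compute piecewise linear functions $\Delta_k$ with rational vertices and $|\Delta-\Delta_k|<2^{-k}$. Then $\{\Delta>0\}=\bigcup_k\{\Delta_k>2^{-k}\}$, so $O_u(x)$ is effectively open.

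Finally, let $\bar u(t)$ be the first element of $\Gamma(t,x,t)$. The sets $\{t:u\in\Gamma(t,x,t)\}$ are closed, so the union of their boundaries is closed and nowhere dense. Outside this union $\bar u$ is locally constant, and we conclude by Lemma \ref{lem:plan}.
\end{proof}

\subsection{Synthesis of prescribed optimal actions}

Our main result is that, on the first half of the horizon, the sets $O_0(x)$ and $O_1(x)$ obey no further restriction, even within a single problem.

\begin{theorem}\label{thm:main}
There are a problem satisfying Hypothesis \ref{hyp:affine} and states $x_0,x_*$ with the following property. For any disjoint open sets $O_0,O_1\subset(0,1)$ there is $\theta\in[0,1]$ such that, for all $(t,a)\in\Theta$,
\begin{equation}\label{Gamma}
\Gamma(t,x_*,a)=\begin{cases}\{0\}&\text{if }t\in O_0,\\ \{1\}&\text{if }t\in O_1,\\ \{0,1\}&\text{otherwise},\end{cases}
\end{equation}
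and such that $v(0,x_*,0)=v(0,x_0,0)$ if and only if $O_1=\emptyset$. If $O_0$ and $O_1$ are effectively open, then $\theta$ can be taken rational and computed from their indices.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:embed} to the system of Proposition \ref{prop:univ}, take the value of $\theta$ given there, and put $x_*=x_2$. By \eqref{emb2},
\[
H(t,x_*,a,0)-H(t,x_*,a,1)=e^{-\Lambda(2-t)}\big(\phi_1(t)-\phi_0(t)\big).
\]
Since $O_0$ and $O_1$ are disjoint, this is negative on $O_0$, positive on $O_1$ and zero elsewhere, which is \eqref{Gamma}. By \eqref{emb1},
\[
v(0,x_0,0)-v(0,x_*,0)=e^{-2\Lambda}\int_0^2(\phi_1-\phi_0)^+ds,
\]
and this vanishes if and only if $O_1=\emptyset$.
\end{proof}

\begin{corollary}
Consider the problem of Theorem \ref{thm:main}. None of the following questions can be decided by an algorithm whose input is a rational $\theta\in[0,1]$:
\begin{itemize}
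\item[(i)] whether $0\in\Gamma(1/2,x_*,1/2)$;
\item[(ii)] whether $v(0,x_*,0)=v(0,x_0,0)$;
\item[(iii)] whether some optimal control from $(x_*,0)$ has an initial plan with finitely many switches.
\end{itemize}
Moreover, there is a rational $\theta$ for which no optimal control from $(x_*,0)$ is computable, in the following sense: if $\bar u$ is its initial plan, no algorithm computes $\int_0^t\bar u(s)\,ds$ for rational $t$ to a prescribed precision.
\end{corollary}

\begin{proof}
Given a Turing machine, let $O_0=\emptyset$, and let $O_1$ be $(0,1)$ if the machine halts and empty otherwise. Indices of these sets, and hence a suitable rational $\theta$, can be computed from the machine. The answer to (i) and to (ii) is positive exactly when the machine does not halt.

Let $L_k=(2^{-k-1},2^{-k})$, $k\ge0$. For (iii), let $O_i$ be the union of the $L_k$ such that $k\equiv i\pmod2$ and the machine runs for at least $k$ steps. By Lemma \ref{lem:plan} and \eqref{Gamma}, finitely many switches suffice exactly when the machine halts.

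For the last assertion, take disjoint recursively enumerable sets $S_0,S_1$ which are not separated by any recursive set \cite[Chapter 7]{Ro}, and let $O_i=\bigcup_{k\in S_i}L_k$. The mean of $\bar u$ over $L_k$ equals $i$ for $k\in S_i$. Computing it within $1/3$ and comparing the result with $1/2$ would separate $S_0$ from $S_1$ recursively.
\end{proof}

The next example shows that the dense open set in Proposition \ref{prop:nec} may be forced to omit nearly all of $(0,1)$ in measure.

\begin{example}
Let $\mathcal C\subset(0,1)$ be any nonempty compact, perfect and nowhere dense set. It is the image of the ternary Cantor set under an increasing homeomorphism of $\R$, so its bounded gaps are arranged in generations. Let $O_1$ be the union of the gaps of odd generation, and let $O_0=(0,1)\setminus(\mathcal C\cup O_1)$. Every neighborhood of a point of $\mathcal C$ contains an interval of $O_0$ and an interval of $O_1$.

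Take $\theta$ as in Theorem \ref{thm:main}. By Lemma \ref{lem:plan}, the initial plan of every optimal control from $(x_*,0)$ is discontinuous at every point of $\mathcal C$, even after modification on a null set. The plan $\one_{O_1}$ is optimal and has no other discontinuities.

In particular, start from an interval with rational endpoints inside $(0,1)$, and at step $k\ge1$ remove from each remaining interval a central gap of length $\eta\,4^{-k}$, with $\eta>0$ small and rational. The measure of $\mathcal C$ can be made as close to $1$ as we like, and $O_0,O_1$ are effectively open. We obtain a problem with rational data in which no optimal control from $(x_*,0)$ has a Riemann integrable initial plan.
\end{example}

\begin{remark}
\begin{enumerate}
\item Two actions and degree one in the age are the least possible. With one action there is nothing to choose, and if $\kappa$ is replaced by $0$ in Hypothesis \ref{hyp:affine} the problem is covered by Miller's theorem. We have made no attempt to reduce the number of states.
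\item The results concern exact optimality. The numbers $\mu_n$ decrease doubly exponentially and the construction relies on exact cancellations. We make no claim about nearly optimal controls or about generic data.
\item Question (ii) compares two values. We do not know whether the comparison of one value with a rational threshold, which is the problem studied in \cite{MSS} for Markov chains, is decidable in our setting.
\end{enumerate}
\end{remark}

\section{Regularity of the solution to the HJB equation}\label{sec:hjb}

We first show what polynomial data add to the absolute continuity along characteristics obtained in \cite{BC}. The argument is the usual one for the semiconcavity of a minimum of smooth functions.

\begin{proposition}\label{prop:reg}
Suppose that Hypothesis \ref{hyp:poly} holds, and let $x\in K$. Then $v(\cdot,x,\cdot)$ is Lipschitz on $\Theta$, and $Dv(\cdot,x,\cdot)$ exists and is Lipschitz on $\Theta\cap\{t<T\}$. Moreover, there is an at most countable set $\mathcal N\subset(0,T)$ such that $v(\cdot,x,\cdot)$ is differentiable at every interior point $(t,a)$ of $\Theta$ with $t-a\notin\mathcal N$.
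\end{proposition}

\begin{proof}
We extend $\rho$ and $l$ from $\Theta$ as polynomials. For $(t,c)\in[0,T]^2$ put
\[
k_u(t,c)=\sum_y\rho(t,x,t-c,y,u),\qquad
\ell_u(t,c)=l(t,x,t-c,u)+\sum_y\rho(t,x,t-c,y,u)\,v(t,y,0).
\]
These functions are continuous by Proposition \ref{prop:nec}, and polynomial in $c$. For each $c$, let $V(\cdot,c)$ solve the scalar equation
\begin{equation}\label{ODE}
-\partial_tV=\min_{u\in U}\{\ell_u(t,c)-k_u(t,c)V\},\qquad V(T,c)=g(x,T-c).
\end{equation}
By \eqref{HJB}, $V(t,c)=v(t,x,t-c)$ for $c\le t$.

For a Borel function $u(\cdot)$ with values in $U$, set $S_u(t',s,c)=\exp\big(-\int_{t'}^sk_{u(\eta)}(\eta,c)\,d\eta\big)$. Differentiating $s\mapsto S_u(t',s,c)V(s,c)$ and using \eqref{ODE}, we find for $t'\le t$
\begin{equation}\label{DPP}
V(t',c)=\min_{u(\cdot)}\Big\{\int_{t'}^tS_u(t',s,c)\,\ell_{u(s)}(s,c)\,ds+S_u(t',t,c)\,V(t,c)\Big\}.
\end{equation}
The minimum is attained by a Borel selection of minimizers in \eqref{ODE}.

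For $t=T$, the first two derivatives in $c$ of the expression in braces are bounded uniformly in $t'$, $c$ and $u(\cdot)$. So $V(t',\cdot)$ is Lipschitz, uniformly in $t'$, and it is the sum of a concave function and a quadratic polynomial. By \eqref{ODE}, $\partial_tV$ is bounded, and hence $V$ is Lipschitz. As $x$ is arbitrary, all the functions $v(\cdot,y,0)$ are Lipschitz. Using \eqref{ODE} again, $\partial_tV$ is Lipschitz, and it equals $Dv(t,x,t-c)$ for $c\le t<T$.

Let $\mathcal N$ be the set of points of $(0,T)$ where $V(0,\cdot)$ is not differentiable, which is at most countable. Suppose that $V(t,\cdot)$ is not differentiable at some $c\in(0,T)$. Its right derivative at $c$ is then strictly smaller than its left derivative. Take $t'=0$ in \eqref{DPP}, and fix a function $u(\cdot)$ which is minimizing for this $c$. Since $S_u>0$, the expression in braces has a corner of the same kind at $c$. It touches $V(0,\cdot)$ from above at $c$, and so $c\in\mathcal N$. Thus $\partial_cV(t,c)$ exists whenever $c\in(0,T)\setminus\mathcal N$. Since $\partial_tV$ is continuous, $V$ is differentiable at these points.
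\end{proof}

In this statement, ``countable'' cannot be replaced by ``finite'' or ``nowhere dense'', and $Dv$ need not be piecewise $C^1$ along a characteristic.

\begin{theorem}\label{thm:sing}
Consider the problem of Theorem \ref{thm:main}, with any of the values of $\theta$ constructed in its proof. There are a state $x_1$ and a dense set $\mathcal N\subset(0,1)$ such that:
\begin{itemize}
\item[(i)] neither $\partial_tv(t,x_1,a)$ nor $\partial_av(t,x_1,a)$ exists when $0<a<t<1$ and $t-a\in\mathcal N$;
\item[(ii)] on $\Theta\cap\{t<2\}$ the function $Dv(t,x_0,a)$ depends only on $t$, and it is not differentiable at any $t\in\mathcal N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the set of points of $(0,1)$ where $\psi$ is not differentiable. It is dense by Proposition \ref{prop:univ}(ii). The same statement and \eqref{emb1} give
\[
v(t,x_1,a)=e^{-\Lambda(2-t)}\big(\bar w(t)-\psi(t-a)\big),\qquad0\le a\le t\le1.
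\]
Since $\bar w$ is of class $C^1$, this proves (i).

Fix $t_0\in\mathcal N$, and split the integral \eqref{wi} defining $w_j(t,0)$ as $\int_{t_0}^2+\int_t^{t_0}$. The first part is a convex function of $t$. The second is differentiable at $t_0$, because the integrand is continuous in $(t,s)$. So each $w_j(\cdot,0)$ has one-sided derivatives at $t_0$, and the right one is at least the left one. For $w_1(\cdot,0)=\psi$ the inequality is strict. The sum in \eqref{emb3} is therefore not differentiable at $t_0$, and (ii) follows.
\end{proof}

We conclude with the consequence for the notion of solution adopted in \cite{BC}.

\begin{corollary}
There are a problem with rational data satisfying Hypothesis \ref{hyp:affine} and a state $x_1$ with the following property. The equation $Dv+\min_uH=0$ holds at $x_1$ everywhere in the region $0<a<t<1$, but $v(\cdot,x_1,\cdot)$ is not of class $C^1$ on any nonempty open subset of this region.
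\end{corollary}

\begin{proof}
Take $O_0=O_1=\emptyset$ in Theorem \ref{thm:main}, so that $\theta$ can be chosen rational, and apply Proposition \ref{prop:reg} and Theorem \ref{thm:sing}(i).
\end{proof}

\bigskip
\end{document}
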